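\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[parfill]{parskip}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Id}{\mathrm{I}_d}
\newcommand{\He}{\mathrm{He}}
\newcommand{\inj}{\mathrm{inj}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bth}{\bar\theta}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Agnostic learnability is closed under composition\\ for randomly biased distributions}
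\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Composition does not preserve efficient learnability. Linear functions are easy to learn under Gaussian inputs, yet the statistical query complexity of a function of one linear feature can be an arbitrarily large power of the dimension $d$. Cornacchia, Mikulincer and Mossel showed that, for single-index models and juntas, this hardness disappears after a small random shift of the mean. We prove that the phenomenon holds for general features. Let $\cH$ be \emph{any} class that is agnostically learnable from $n$ samples under spherical Gaussians. After one random shift of the mean, all Lipschitz functions of $k$ stable members of $\cH$ are agnostically learnable with $O(n+d)$ samples and $O(1)$ black-box calls to the learner for $\cH$. Here stability is a mild condition on noise sensitivity and tails. The constants depend on $k$, the regularity, the accuracy, the confidence and the size of the shift, but not on $d$ or $\cH$. The same theorem holds on the hypercube under randomly biased product measures. The proof rests on dimension-free small-ball estimates for the Hermite tensors of an arbitrary bounded function.
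\end{abstract}

\section{Introduction}
A common model for the tasks solved by deep networks is a target of the form
\begin{equation}\label{eq:comp}
G(x)=g\big(h_1(x),\dots,h_k(x)\big),\qquad x\in\bR^d,
\end{equation}
where $k$ is small, the features $h_i$ come from a class $\cH$ that we know how to learn, and the link $g$ is unknown. One would like to learn $G$ at roughly the cost of learning one feature. Under isotropic Gaussian inputs there is strong evidence that this is impossible. Even when $k=1$ and the feature is linear, a suitable link makes the low-order statistics of the data uninformative. Statistical query (SQ) and low-degree algorithms then need about $d^{m/2}$ samples, where the generative exponent $m$ can be arbitrarily large \cite{DPLB24}.

Cornacchia, Mikulincer and Mossel \cite{CMM25} argued that such examples are exceptional. They proved that a random shift of the input mean makes single-index models and juntas learnable at a rate whose exponent does not depend on the link, and they asked whether the same is true of multi-index models. Their arguments use linearity in an essential way: shifting $x$ shifts $\langle w,x\rangle$, which reduces the problem to a small-ball estimate in a bounded number of variables.

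No such reduction is available for a general class of features. A shift has $d$ degrees of freedom, whereas $\cH$ may have many more, and translating the input does not simply translate a nonlinear feature. We may also know nothing about $\cH$ beyond having an algorithm that learns it. We show that the conclusion survives in this generality:

\begin{center}
\emph{After a small random shift of the inputs, an algorithm that learns one feature\\ can be turned into an algorithm that learns any function of a few features.}
\end{center}
Learning is meant in the agnostic sense on both sides, so the labels are arbitrary. The price of the conversion is a constant factor and $O(d)$ additional samples.

\subsection{Summary of contributions}
\paragraph{Gaussian inputs.} The inputs follow $\cN(\alpha,\Id)$, where $\alpha\sim\cN(\alpha_0,\eta^2\Id)$ is drawn once and $\eta>0$ is any constant. Our main result is a black-box reduction from agnostic learning of the compositions \eqref{eq:comp} to agnostic learning of $\cH$ (Theorem~\ref{thm:main}). It needs no non-degeneracy of the link, and no independence, incoherence or algebraic form of the features. The reduction relies on a structure theorem for arbitrary bounded functions (Theorem~\ref{thm:structure}). As applications, we learn multi-index models on top of any $N$-dimensional feature map from $O(d+N)$ samples, functions of a few additive or convolutional features from $O(d)$ samples, and functions of a few $S$-sparse polynomials from $O(d+S\log d)$ samples (Corollary~\ref{cor:examples}). The multi-index models of \cite{CMM25} are the case where $\cH$ consists of affine functions.

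\paragraph{Boolean inputs.} We prove the same reduction for product measures on $\{\pm1\}^d$ whose biases are perturbed uniformly at random (Theorem~\ref{thm:boolean}). Because the Gaussian theorem allows nonlinear features, the Boolean one can be deduced from it by encoding each bit with a Gaussian variable.

\subsection{Related work}
\paragraph{Linear features on isotropic data.} The complexity of single-index and multi-index models is described by the information, leap and generative exponents \cite{BGJ21,ABM23,DPLB24,DLB25}. Several algorithms grow a subspace using low-order moments conditioned on the directions already found \cite{CM20,DLB25,DIKZ25,DIKR25}. The first step of our algorithm belongs to this family. Those works assume that informative low-order moments exist, or prove it for particular links. With arbitrary labels, even one halfspace has SQ complexity $d^{\Omega(1/\eps^2)}$ \cite{DKPZ21}. Membership queries remove this barrier for multi-index models \cite{DKKTZ24}. We use only random examples.

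\paragraph{Nonlinear features.} Three-layer networks can learn certain functions of one polynomial feature \cite{NDL23,WNL24}. They can also learn polynomials of several quadratic features from $\tilde O(d^4)$ samples, under conditions on the spectra of the features and on the expected Hessian of the link \cite{FWNL24}. Recently, \cite{DKMRT26} asked which functions of a few unknown nonlinear features are efficiently learnable under Gaussian inputs. They learn intersections of $k$ quadratic threshold functions from noiseless labels in time $d^{O(k)}$ at constant accuracy, and prove an SQ lower bound of $d^{\Omega(k)}$. After a random shift, our theorem gives $O(d^2)$ samples for every fixed $k$, with arbitrary labels. Each of these works treats a specific family of features. We are not aware of an earlier reduction that applies to an arbitrary learnable class.

\paragraph{Smoothed analysis.} Our model is an instance of smoothed analysis \cite{ST04}. Randomly biased product measures were used to learn decision trees and DNF formulas in \cite{KT08,KST09}, and the Gaussian version that we study comes from \cite{CMM25}. A different model \cite{CKKMS24,KM25} keeps the input distribution and compares the learner to a classifier evaluated on noisy inputs. There the exponent of $d$ depends on the accuracy; see also \cite{DK26}.

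\section{Main results for Gaussian inputs}\label{sec:gauss}
A \emph{labelling rule} is an arbitrary conditional law of $y\in[-1,1]$ given $x\in\bR^d$. We write $f(x)=\E[y\mid x]$. The rule is fixed first. Then $\alpha\sim\cN(\alpha_0,\eta^2\Id)$ is drawn, where $\alpha_0\in\bR^d$ is arbitrary and $\eta\in(0,1]$. As in the algorithms of \cite{CMM25}, the learner receives $\alpha$ and i.i.d.\ examples $(x,y)$ with $x\sim\cN(\alpha,\Id)$.

Throughout, a \emph{constant} is a number that does not depend on $d$, $\alpha_0$, the labelling rule or the class of features. We write $\gamma=\cN(0,\Id)$. Norms and inner products of functions are those of $L^2(\gamma)$. Running times count operations on real numbers.

\subsection{Weighted averages of perturbed functions}
Fix $\theta\in(0,1/\sqrt2]$ and put $\bth=\sqrt{1-\theta^2}$. The learner can split an input as $x=\alpha+\theta z+\bth z'$, with $z,z'\sim\gamma$ independent. It can then multiply the label by a weight $b(z')$ and discard $z'$. This produces noisy examples of the new function
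\begin{equation}\label{eq:K}
\cK b(z):=\E_{z'\sim\gamma}\big[f(\alpha+\theta z+\bth z')\,b(z')\big].
\end{equation}
We shall see that if $f$ correlates with a composition \eqref{eq:comp}, then a suitable weight makes $\cK b$ correlate with a single feature, translated and rescaled. However, that weight is built from the other features, which are unknown. Our main technical result breaks this circle.

\begin{theorem}[informal]\label{thm:informal}
Let $f$ be any bounded function. With probability $1-\delta$, one can compute from $O(d)$ examples a subspace $V\subset\bR^d$ of dimension $O(1)$ with the following property. For every polynomial $b$ of bounded degree and norm, there is a polynomial $\beta$ of bounded degree and norm, which depends only on the projection onto $V$, such that $\|\cK b-\cK\beta\|\le\eps$.
\end{theorem}

See Section~\ref{sec:smallball} for the formal statement. Up to a small error there are only $O(1)$ such weights $\beta$, so the learner can try them all.

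An example illustrates the role of the shift, if we ignore boundedness. Let $f=h_1h_2$ with $h_i(x)=x^\top A_ix$, where $A_1,A_2$ are orthonormal traceless symmetric matrices of small operator norm. The weight $b=h_2$ isolates $h_1$. When $\alpha=0$, no weight on a few linear coordinates can do this, because those coordinates are almost independent of both features. After the shift, $h_2(\alpha+z)$ contains the linear term $2\langle A_2\alpha,z\rangle$, which has constant size and can replace $h_2$ as a weight.

\subsection{Algorithmic implications}
We need one regularity condition on the features.

\begin{definition}[Stable features]\label{def:stable}
Let $L\ge1$. For $\rho\in[0,1]$, let $(x,x')$ be a $\rho$-correlated pair with marginals $\cN(\alpha,\Id)$. A function $h$ is \emph{$L$-stable} if, for all $\rho\in[0,1]$ and $q\ge2$,
\[
\E\big(h(x)-h(x')\big)^2\le L(1-\rho)^{1/L}\qquad\text{and}\qquad \big(\E|h(x)-\E h(x)|^q\big)^{1/q}\le Lq^L .
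\]
We write $\cC_{k,L}(\cH)$ for the set of functions $g(h_1,\dots,h_k)$, where $g:\bR^k\to[-1,1]$ is $L$-Lipschitz and $h_1,\dots,h_k\in\cH$ are $L$-stable.
\end{definition}

Lipschitz functions are stable, by Gaussian concentration. Polynomials of bounded degree and variance are stable, by hypercontractivity. Next we specify the algorithm that we take as given.

\begin{definition}[Base learner]\label{def:base}
Let $\cH$ be a class of real functions that is closed under $h\mapsto ch+c'$ for $|c|\le1$ and $c'\in\bR$. A \emph{base learner} for $\cH$ receives $\tau\in(0,1)$, $a\in\bR^d$, $s\in[\tau,1]$, and $n_\cH(\tau)\ge 1$ i.i.d.\ examples with $x\sim\cN(a,s^2\Id)$ and an arbitrary labelling rule. It returns $\phi:\bR^d\to[-1,1]$, which can be evaluated in time $t_\cH(\tau)$, such that with probability at least $\frac12$,
\[
\E(\phi(x)-y)^2\le\inf_{h\in\cH}\E(h(x)-y)^2+\tau .
\]
\end{definition}

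The hypothesis $\phi$ need not belong to $\cH$ and need not be stable.

\begin{theorem}[Guarantees of Algorithm~\ref{alg:main}]\label{thm:main}
For every $k,L\geq1$ and $\eta,\eps,\delta\in(0,1]$ there are constants $C$ and $\tau>0$ with the following property. Fix any labelling rule, let $\alpha\sim\cN(\alpha_0,\eta^2\Id)$, and let $\cH$ be any class with a base learner; the class may depend on $\alpha$. Algorithm~\ref{alg:main} uses at most
\[
C\big(d+n_\cH(\tau)\big)
\]
examples, $C$ calls to the base learner, and $C\big(d^3+n_\cH(\tau)(d+t_\cH(\tau))\big)$ further operations. With probability at least $1-\delta$ over the shift, the examples and its own randomness, it returns $p:\bR^d\to[-1,1]$ such that
\[
\E(p(x)-y)^2\le\inf_{G\in\cC_{k,L}(\cH)}\E(G(x)-y)^2+\eps .
\]
If $y\in\{\pm1\}$, then on the same event
\[
\pr\big(\sign p(x)\ne y\big)\le\inf_{G\in\cC_{k,L}(\cH)}\tfrac12\E|G(x)-y|+\eps .
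\]
\end{theorem}

Neither the shift nor stability can be dropped, at least for SQ algorithms. Without the shift, the lower bounds of \cite{DPLB24,DKPZ21} apply already to affine features. For stability, consider the $d$ features $h_i(x)=\sign\sin(dx_i)$. One of them is easy to learn. For every $\alpha$, however, they are exponentially close to independent unbiased bits, so a product of $k$ of them is a sparse parity.

The theorem concerns the dependence on $d$ and $\cH$. Its constants are computable but very large, and we do not track them. The algorithm is also not a form of gradient descent, in contrast with those of \cite{CMM25}. The proof is in Appendix~\ref{app:alg}.

\subsection{Beyond linear features}
Every agnostic regression algorithm now yields an algorithm for compositions. Here are some examples.

\begin{corollary}\label{cor:examples}
Fix $k,L,\eta,\eps,\delta$ and an integer $q\ge1$. The guarantees of Theorem~\ref{thm:main} hold with the following sample sizes.
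\begin{enumerate}
\item \textbf{Arbitrary feature maps.} $O(d+N)$, if $\cH$ is the span of the constants and any $N$ given functions.
\item \textbf{Additive and convolutional features.} $O(d+N)$, if $\cH$ consists of the $1$-Lipschitz functions of the form $\sum_{j\le N}\phi_j(x_{S_j})$. Here the $S_j\subset[d]$ are given sets of size at most $q$, and the $\phi_j$ are unknown Lipschitz functions.
\item \textbf{Sparse features.} $O(d+S\log d)$, if $\cH$ consists of the polynomials of degree at most $q$ with at most $S$ non-constant monomials, whose positions are unknown.
\end{enumerate}
Moreover, all Boolean functions of $k$ polynomial threshold functions of degree $q$ are learnable to classification error $\mathrm{opt}+\eps$ from $O(d^q)$ samples.
\end{corollary}

The running time is a fixed polynomial in $d$, $N$ and the cost of evaluating the given functions in the first two cases, and it is $d^{O(q)}$ in the others. Its exponent never depends on $k$, $L$ or $\eps$. The first case covers a Lipschitz head on $k$ stable linear read-outs of a frozen network, although such a representation can be far from Gaussian. The second covers a convolutional network with bounded receptive field, $k$ pooled Lipschitz channels, and a Lipschitz head of any depth.

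\section{Main results for Boolean inputs}
For $\mu\in(-1,1)^d$, let $\cD_\mu$ be the product measure on $\{\pm1\}^d$ with mean $\mu$. We fix a labelling rule on the cube and then draw
\[
\mu\sim\bar\mu+\mathrm{Unif}[-\eta,\eta]^{\otimes d},\qquad\text{where }\max_i|\bar\mu_i|+\eta\le1-\omega
\]
for a constant $\omega>0$. This is the perturbation of \cite{KT08,KST09}, and \cite{CMM25} takes $\bar\mu=0$. We assume that the learner knows $\bar\mu$ and $\mu$.

Definition~\ref{def:stable} applies with $x\sim\cD_\mu$, and with $x'$ obtained by resampling each coordinate independently with probability $1-\rho$. A base learner is as in Definition~\ref{def:base}, with $\cN(a,s^2\Id)$ replaced by $\cD_a$ for a given $a\in[-1+\tau,1-\tau]^d$.

\begin{theorem}\label{thm:boolean}
For every $k,L,\eta,\omega,\eps,\delta$ there are constants $C$ and $\tau>0$ for which the conclusions of Theorem~\ref{thm:main} hold under $\cD_\mu$, for every labelling rule and every class $\cH$ on $\{\pm1\}^d$ with a base learner. The predictor is randomized, its loss is averaged over its randomness, and the time bound holds in expectation.
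\end{theorem}

Polynomials of bounded degree and variance are stable under $\cD_\mu$ \cite[Chapter~10]{OD14}. Hence Lipschitz functions of $k$ such polynomials of degree $q$ are agnostically learnable from $O(d^q)$ samples. Juntas are the case where each feature is a coordinate. The proof is in Appendix~\ref{app:boolean}.

\section{Small-ball estimates for Hermite tensors}\label{sec:smallball}
We now state Theorem~\ref{thm:informal} formally. For a tensor $T$, we write $\|T\|$ for its Frobenius norm and $T[w]$ for the contraction of its first slots with $w$. The injective norm is $\|T\|_\inj=\sup|T[u_1,\dots,u_m]|$, where the supremum is over unit vectors.

Let $\He_m=(-1)^m\nabla^m\gamma/\gamma$, and for $\phi\in L^2(\gamma)$ let $\hat\phi(m)=\E[\phi(z)\He_m(z)]$. Then
\[
\langle\phi,\psi\rangle=\sum_{m\ge0}\frac1{m!}\langle\hat\phi(m),\hat\psi(m)\rangle .
\]
If $\phi$ is smooth with derivatives in $L^2(\gamma)$, then $\hat\phi(m)=\E\nabla^m\phi$. The noise operator $U_\rho$ multiplies $\hat\phi(m)$ by $\rho^m$.

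Put $F(a)=\E f(a+z)$. Then $\nabla^mF(a)=\E[f(a+z)\He_m(z)]$, so that $\|\nabla^mF(a)\|\le\sqrt{m!}$ for every $a$. The Hermite tensors of the shifted target are
\[
T_m:=\nabla^mF(\alpha)=\E[y\,\He_m(x-\alpha)] .
\]

\begin{definition}[Closed subspaces]
Let $D\ge2$. A subspace $V\subset\bR^d$ is \emph{$(\lambda,D)$-closed} if every unit vector $w\perp V$ satisfies
\[
\|T_2[w]\|\le\lambda\qquad\text{and}\qquad|T_m[w,v_1,\dots,v_{m-1}]|\le\lambda
\]
for all $1\le m\le D$ and all unit vectors $v_i\in V$.
\end{definition}

These conditions involve one $d\times d$ matrix and a few vectors, so a closed subspace of bounded dimension can be found from $O(d)$ examples (Lemma~\ref{lem:findV}).

\begin{theorem}\label{thm:structure}
For all $D\ge1$ and $\eta,\eps,\delta\in(0,1]$ there are constants $\lambda>0$, $D'$ and $M$ with the following property. Fix a measurable $f:\bR^d\to[-1,1]$ and $\theta\in(0,1/\sqrt2]$. With probability at least $1-\delta$ over $\alpha$, for every $(\lambda,D')$-closed $V$ and every polynomial $b$ of degree at most $D$ with $\|b\|\le1$, there is a polynomial $\beta$ of degree at most $D$, depending only on the projection onto $V$, with
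\[
\|\beta\|\le M\qquad\text{and}\qquad\|\cK b-\cK\beta\|\le\eps .
\]
\end{theorem}

The theorem follows from two estimates. At a fixed point, the Frobenius and injective norms of a derivative can differ by a power of $d$. The first estimate says that at a random point the injective norms control the Frobenius norms.

\begin{proposition}\label{prop:frob}
For all $D,B\ge1$ and $\eta,\eps,\delta\in(0,1]$ there is a constant $M\geq1$ with the following property. Let $H$ be a separable Hilbert space, and let $\Phi:\bR^d\to H$ be smooth with $\|\nabla^m\Phi\|\le B$ everywhere for $m\le D+1$. With probability at least $1-\delta$, every unit $w\in H$ satisfies
\[
\max_{0\le m\le D}\|\nabla^m\Phi(\alpha)[w]\|\le\eps+M\max_{0\le m\le D}\|\nabla^m\Phi(\alpha)[w]\|_\inj .
\]
\end{proposition}

For a polynomial $\Phi$ and one fixed $w$, an estimate of this kind follows from the Carbery--Wright inequality \cite{CW01}. We need it for all $w$ at once, in a space where no union bound is possible.

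The second estimate says that a closed subspace captures every relevant linear direction.

\begin{proposition}\label{prop:closed}
For all $D\ge2$ and $\eta,\eps,\delta\in(0,1]$ there is a constant $\lambda>0$ such that, with probability at least $1-\delta$, every $(\lambda,D)$-closed $V$ satisfies
\[
\|T_m[w]\|\le\eps\qquad\text{for all }1\le m\le D\text{ and all unit }w\perp V .
\]
\end{proposition}

The proofs of both propositions and of the theorem are in Appendix~\ref{app:smallball}.

\section{Conclusion}
We showed that a random bias in the inputs makes agnostic learnability closed under composition with low-dimensional links, both in Gaussian space and on the hypercube. For any fixed labelling rule and most means, the exponent of the dimension is therefore controlled by the features alone. Three questions remain open. The first is the correct dependence of the overhead on $k$, $\eps$ and $\eta$. The second is whether gradient descent on a deep network achieves the same sample complexity. The third is which dependent input distributions admit a similar reduction.

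\begin{thebibliography}{DKMRT26}\small
\bibitem[ABM23]{ABM23} E.~Abbe, E.~Boix-Adser\`a, T.~Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. COLT, 2023.
\bibitem[BGJ21]{BGJ21} G.~Ben Arous, R.~Gheissari, A.~Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR, 2021.
\bibitem[CW01]{CW01} A.~Carbery, J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\bR^n$. Math.\ Res.\ Lett., 2001.
\bibitem[CKK+24]{CKKMS24} G.~Chandrasekaran, A.~Klivans, V.~Kontonis, R.~Meka, K.~Stavropoulos. Smoothed analysis for learning concepts with low intrinsic dimension. arXiv:2407.00966.
\bibitem[CM20]{CM20} S.~Chen, R.~Meka. Learning polynomials in few relevant dimensions. COLT, 2020.
\bibitem[CMM25]{CMM25} E.~Cornacchia, D.~Mikulincer, E.~Mossel. Low-dimensional functions are efficiently learnable under randomly biased distributions. arXiv:2502.06443.
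\bibitem[DLB25]{DLB25} A.~Damian, J.~D.~Lee, J.~Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.
\bibitem[DPLB24]{DPLB24} A.~Damian, L.~Pillaud-Vivien, J.~D.~Lee, J.~Bruna. Computational-statistical gaps in Gaussian single-index models. COLT, 2024.
\bibitem[DIKR25]{DIKR25} I.~Diakonikolas, G.~Iakovidis, D.~Kane, L.~Ren. Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475.
\bibitem[DIKZ25]{DIKZ25} I.~Diakonikolas, G.~Iakovidis, D.~Kane, N.~Zarifis. Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525.
\bibitem[DK26]{DK26} I.~Diakonikolas, D.~Kane. Statistical query lower bounds for smoothed agnostic learning. arXiv:2602.21191.
\bibitem[DKK+24]{DKKTZ24} I.~Diakonikolas, D.~Kane, V.~Kontonis, C.~Tzamos, N.~Zarifis. Agnostically learning multi-index models with queries. arXiv:2312.16616.
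\bibitem[DKM+26]{DKMRT26} I.~Diakonikolas, D.~Kane, M.~Ma, L.~Ren, T.~Tran. Beyond multi-index models: learning intersections of degree-2 PTFs. arXiv:2611.05114.
\bibitem[DKPZ21]{DKPZ21} I.~Diakonikolas, D.~Kane, T.~Pittas, N.~Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. COLT, 2021.
\bibitem[FW02]{FW02} J.~Forster, M.~Warmuth. Relative expected instantaneous loss bounds. J.\ Comput.\ Syst.\ Sci., 2002.
\bibitem[FKV04]{FKV04} A.~Frieze, R.~Kannan, S.~Vempala. Fast Monte-Carlo algorithms for finding low-rank approximations. J.\ ACM, 2004.
\bibitem[FWNL24]{FWNL24} H.~Fu, Z.~Wang, E.~Nichani, J.~D.~Lee. Learning hierarchical polynomials of multiple nonlinear features with three-layer networks. arXiv:2411.17201.
\bibitem[GHK+23]{GHKRW23} P.~Gopalan, L.~Hu, M.~P.~Kim, O.~Reingold, U.~Wieder. Loss minimization through the lens of outcome indistinguishability. ITCS, 2023.
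\bibitem[KST09]{KST09} A.~T.~Kalai, A.~Samorodnitsky, S.-H.~Teng. Learning and smoothed analysis. FOCS, 2009.
\bibitem[KT08]{KT08} A.~T.~Kalai, S.-H.~Teng. Decision trees are PAC-learnable from most product distributions: a smoothed analysis. arXiv:0812.0933.
\bibitem[KM25]{KM25} Y.~Kou, R.~Meka. Smoothed agnostic learning of halfspaces over the hypercube. arXiv:2511.17782.
\bibitem[NDL23]{NDL23} E.~Nichani, A.~Damian, J.~D.~Lee. Provable guarantees for nonlinear feature learning in three-layer neural networks. NeurIPS, 2023.
\bibitem[Nua06]{Nua06} D.~Nualart. \emph{The Malliavin Calculus and Related Topics}. Springer, 2006.
\bibitem[O'D14]{OD14} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem[ST04]{ST04} D.~Spielman, S.-H.~Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J.\ ACM, 2004.
\bibitem[TTV09]{TTV09} L.~Trevisan, M.~Tulsiani, S.~Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC, 2009.
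\bibitem[WNL24]{WNL24} Z.~Wang, E.~Nichani, J.~D.~Lee. Learning hierarchical polynomials with three-layer neural networks. ICLR, 2024.
\bibitem[Weg81]{Weg81} F.~Wegner. Bounds on the density of states in disordered systems. Z.\ Phys.\ B, 1981.
\end{thebibliography}

\appendix

\section{Algorithmic results}\label{app:alg}
In this appendix we use centered coordinates: $f(z)$, $h(z)$ and $p(z)$ denote values at $\alpha+z$. The algorithm first finds a closed subspace. It then improves a predictor $p$ until the residual $R=f-p$ is nearly orthogonal to $\cC_{k,L}(\cH)$. The outer loop is the boosting argument of \cite{TTV09}, with the additional tests used in \cite{GHKRW23}. The main task is to find a function that correlates with the residual, and this is done by Algorithm~\ref{alg:trial}. All parameters are constants, chosen in Sections~\ref{sec:weak} and~\ref{sec:boost}.

\begin{algorithm}[H]
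\caption{Learning a composition}\label{alg:main}
\KwIn{Shift $\alpha$, labelled examples, a base learner for $\cH$.}
\textbf{Step 1: Finding the subspace.} Compute a $(\lambda,D')$-closed $V$ by Lemma~\ref{lem:findV}.

\textbf{Step 2: Boosting.} Set $p=0$.

List $1$, $p$, $\sign p$, and the outputs of a constant number of independent runs of Algorithm~\ref{alg:trial}.\label{line:list}

Estimate $\E[(y-p)\phi]$ to within $\kappa''/4$ for each $\phi$ in the list, using fresh examples.

If no estimate has absolute value at least $3\kappa''/4$, \Return $p$.

Otherwise take such a $\phi$, replace $p$ by $p\pm\frac{\kappa''}2\phi$ with the sign of the estimate, clip to $[-1,1]$, and go to line~\ref{line:list}.
\end{algorithm}

\subsection{Finding a closed subspace}
\begin{lemma}\label{lem:findV}
For all $\lambda,D,\delta$ there is a constant $C$ such that, for every $\alpha$, one can find a $(\lambda,D)$-closed subspace of dimension at most $C$ with probability $1-\delta$, using $Cd$ examples and time $Cd^3$.
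\end{lemma}
\begin{proof}
Start with $V=\{0\}$, and let $\Pi$ be the projection onto $V^\perp$. Consider the matrix $\Pi T_2$ and, for $1\le m\le D$, the linear map $V^{\otimes(m-1)}\to V^\perp$ given by $v\mapsto\Pi T_m[v]$. Estimate each of these maps into $V^\perp$ to within $\lambda/4$ in operator norm, from a fresh batch. If all estimates have norm at most $3\lambda/4$, then $V$ is closed and we stop. Otherwise we add to $V$ the top left singular vector $w$ of an offending estimate, and repeat.

Each added $w$ has $\|T_m[w]\|\ge\lambda/2$ for some $m\le D$. The added vectors are orthonormal, so $\sum_w\|T_m[w]\|^2\le m!$. Hence there are at most $4\lambda^{-2}\sum_{m\le D}m!$ additions, and we abort if this number is exceeded.

It remains to bound the size of a batch. For a unit vector $u$, the variable $y(\langle u,z\rangle^2-1)$ is sub-exponential with an absolute constant. Bernstein's inequality and a net of the sphere show that $O(d)$ examples suffice for $T_2$. Each of the other matrices has $O(d)$ entries of the form $\E[y\,\He_m(z)[u_1,\dots,u_m]]$ with unit $u_i$, and each integrand has variance at most $m!$. So $O(d)$ examples give the required accuracy even in Frobenius norm, with any constant confidence.
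\end{proof}

\subsection{From compositions to products}
Let $z_0,\dots,z_K\sim\gamma$ be independent, let $0\le\theta\le1/\sqrt K$, and define
\begin{equation}\label{eq:Lambda}
z=\theta(z_1+\dots+z_K)+\sqrt{1-K\theta^2}\,z_0,\qquad
\Lambda_\theta(R;\psi_1,\dots,\psi_K)=\E\Big[R(z)\prod_{r=1}^K\psi_r(z_r)\Big].
\end{equation}
For vectors $u_r$ with sum $u$, we have $\E[\prod_re^{\langle u_r,z_r\rangle-\|u_r\|^2/2}\mid z]=e^{\theta\langle u,z\rangle-\theta^2\|u\|^2/2}$. Comparing coefficients gives $\E[R(z)\bigotimes_r\He_{j_r}(z_r)]=\theta^m\hat R(m)$, where $m=\sum_r j_r$. By Parseval's identity,
\begin{equation}\label{eq:series}
\Lambda_\theta=\sum_{m\ge0}\theta^m\Lambda^{(m)},\qquad
\Lambda^{(m)}=\sum_{j_1+\dots+j_K=m}\frac{\langle\hat R(m),\hat\psi_1(j_1)\otimes\dots\otimes\hat\psi_K(j_K)\rangle}{j_1!\cdots j_K!}.
\end{equation}
The Cauchy--Schwarz inequality and the multinomial theorem give
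\begin{equation}\label{eq:coefbound}
|\Lambda^{(m)}|\le K^{m/2}\|R\|\prod_r\|\psi_r\| .
\end{equation}

\begin{lemma}\label{lem:product}
For all $k,L,\eps$ there are constants $D$ and $\kappa,s\in(0,1)$, and a finite set $\Theta\subset(0,1/\sqrt{2D}]$ of constants, with the following property. Let $R:\bR^d\to[-2,2]$ and $G=g(h_1,\dots,h_k)\in\cC_{k,L}(\cH)$ satisfy $|\langle R,G\rangle|\ge\eps$ and $|\E R|\le\eps/4$. Put $\rho=\sqrt{1-s^2}$ and
\[
\psi_i(z)=h_i(\rho x_0+sz)-U_\rho h_i(x_0).
\]
With probability at least $\kappa$ over $x_0\sim\gamma$, there are $1\le K\le D$, $\theta\in\Theta$ and $i_1,\dots,i_K\in[k]$ such that
\[
\min_r\|\psi_{i_r}\|\ge\kappa\qquad\text{and}\qquad|\Lambda_\theta(R;\psi_{i_1},\dots,\psi_{i_K})|\ge\kappa\prod_r\|\psi_{i_r}\| .
\]
\end{lemma}
\begin{proof}
\emph{Smoothing.} Let $\tilde h_i=U_\rho h_i$. By Jensen's inequality, $\|h_i-\tilde h_i\|^2\le L(1-\rho)^{1/L}$. Let $\tilde g$ be the convolution of $g$ with a narrow Gaussian. Choose its width and $\rho$, both constants, so that $\tilde G=\tilde g(\tilde h_1,\dots,\tilde h_k)$ satisfies $\|G-\tilde G\|\le\eps/8$. Then $|\tilde g|\le1$, and the derivatives of $\tilde g$ of each order are bounded by constants. Differentiating the Gaussian kernel gives
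\begin{equation}\label{eq:psi}
\hat\psi_i(0)=0,\qquad\hat\psi_i(j)=(s/\rho)^j\,\nabla^j\tilde h_i(x_0)\quad(j\ge1).
\end{equation}
Let $N(x_0)=1+\max_i\|\psi_i\|$. By Jensen's inequality, $\E_{x_0}\|\psi_i\|^q\le\E|h_i-\E h_i|^q$ for $q\ge2$, so each moment of $N$ is bounded by a constant. By \eqref{eq:psi} and the chain rule, $\|\nabla^m\tilde G\|\le C_mN^m$. In particular, all derivatives of $\tilde G$ lie in $L^2(\gamma)$.

\emph{One large coefficient.} The part of $\tilde G$ of degree above $D$ has squared norm at most $\E\|\nabla\tilde G\|^2/D$. Choose a constant $D$ that makes this at most $(\eps/8)^2$. We have $|\langle R,\tilde G\rangle|\ge3\eps/4$. Degree zero and the degrees above $D$ each contribute at most $\eps/4$. Hence, for some $1\le m\le D$,
\[
\frac1{m!}\big|\E_{x_0}\langle\hat R(m),\nabla^m\tilde G(x_0)\rangle\big|\ge\frac\eps{4D}.
\]
For $\mathbf i\in[k]^K$, let $\Lambda^{(m)}_{\mathbf i}$ be the coefficient in \eqref{eq:series} for $\psi_{i_1},\dots,\psi_{i_K}$. Since $\hat R(m)$ is symmetric, Fa\`a di Bruno's formula and \eqref{eq:psi} give
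\[
\frac1{m!}\langle\hat R(m),\nabla^m\tilde G(x_0)\rangle=\Big(\frac\rho s\Big)^m\sum_{K=1}^m\frac1{K!}\sum_{\mathbf i\in[k]^K}\partial_{i_1}\!\cdots\partial_{i_K}\tilde g(\tilde h(x_0))\;\Lambda^{(m)}_{\mathbf i}.
\]
Thus $X=\max_{K\le m,\,\mathbf i}|\Lambda^{(m)}_{\mathbf i}|$ has $\E X\ge2c_1$ for a constant $c_1>0$. By \eqref{eq:coefbound}, $\E X^2$ is at most a constant. The Paley--Zygmund and Markov inequalities give a constant $C_1$ such that $X\ge c_1$ and $N\le C_1$ hold together with constant probability. Fix such an $x_0$ and a maximizing $\mathbf i$.

\emph{One large value.} By \eqref{eq:coefbound}, $|\Lambda^{(n)}|\le2C_1^DD^{n/2}$ for all $n$. For $0<\nu\le\frac12D^{-3/2}$, the $m$-th finite difference of \eqref{eq:series} therefore satisfies
\[
\Big|\sum_{l=0}^m(-1)^{m-l}\binom ml\Lambda_{l\nu}-m!\,\nu^m\Lambda^{(m)}\Big|\le2^{m+1}C_1^D\sum_{n>m}(D^{3/2}\nu)^n\le C_2\nu^{m+1}.
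\]
Fix such a constant $\nu\le c_1/(2C_2)$, and let $\Theta=\{\nu,2\nu,\dots,D\nu\}$. Since $\Lambda_0=0$, some $\theta\in\Theta$ has $|\Lambda_\theta|\ge2^{-D-1}\nu^Dc_1$. Finally, $|\Lambda_\theta|\le2\prod_r\|\psi_{i_r}\|$ and each of these norms is at most $C_1$. Both claims follow for a small enough constant $\kappa$.
\end{proof}

\subsection{Weak learning}\label{sec:weak}
We now replace the unknown factors $\psi_{i_r}$ by learned functions, one at a time.

\paragraph{Parameters.} Take $D,\kappa,s,\rho,\Theta$ from Lemma~\ref{lem:product}. Put $\kappa_r=4^{-r}\kappa$ and $\zeta=\kappa_D/48$, and choose $D_1$ with $2^{-D_1/2}\le\zeta$. Apply Theorem~\ref{thm:structure} with degree $D_1$, accuracy $\zeta$ and failure probability $\delta/(3|\Theta|)$. This gives $\lambda,D',M$. Call $\alpha$ \emph{good} if the conclusion of that theorem holds for every $\theta\in\Theta$. This event does not involve $\cH$, and it has probability at least $1-\delta/3$.

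Let $V$ be a $(\lambda,D')$-closed subspace given by Lemma~\ref{lem:findV}. Among the polynomials of degree at most $D_1$ on $V$, take a $\zeta$-net of constant size of the ball of radius $M$. By hypercontractivity, there is a constant $M_1$ such that clipping to $[-M_1,M_1]$ moves each of these polynomials by at most $\zeta$ in $L^2(\gamma)$. Let $\cW$ be the set of clipped functions. Finally, put
\[
J=\lceil4/\zeta^2\rceil,\qquad M_2=M_1+4J+3/\kappa,\qquad\tau=\min\{s,\ \kappa_D^2/(2M_2^2)\}.
\]

\begin{algorithm}[H]
\caption{One attempt to correlate with the residual}\label{alg:trial}
\KwIn{A predictor $p:\bR^d\to[-1,1]$, the set $\cW$, labelled examples, the base learner.}
Draw $x_0\sim\gamma$, and draw $K\in[D]$ and $\theta\in\Theta$ uniformly.

\For{$r=1$ \KwTo $K$}{
Draw $\beta\in\cW$ and $c_1,\dots,c_J\in[-4,4]$ uniformly, and draw $\xi_1,\dots,\xi_J\sim\gamma$.

For each of $n_\cH(\tau)$ fresh examples $(z,y)$, draw $\xi\sim\gamma$ and set $u=\theta z+\bth\xi$, $u'=\bth z-\theta\xi$ and $\tilde y=\big(y\beta(u')-\sum_jc_j\,p(\theta u+\bth\xi_j)\big)/M_2$.

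Run the base learner on the pairs $(\rho x_0+su,\tilde y)$. Let $\phi_r(u)$ be the value of its hypothesis at $\rho x_0+su$.
}
Draw $J'$ independent copies $(e_{1j},\dots,e_{Kj})$ of $(z_1-\theta z,\dots,z_K-\theta z)$ from \eqref{eq:Lambda}.

\Return $\phi(z)=\frac1{J'}\sum_{j\le J'}\prod_{r\le K}\phi_r(\theta z+e_{rj})$.
\end{algorithm}

\begin{lemma}\label{lem:weak}
There are constants $J'$ and $\kappa'>0$ with the following property. Suppose that $\alpha$ is good, and that $R=f-p$ satisfies $|\E R|\le\eps/4$ and $|\langle R,G\rangle|\ge\eps$ for some $G\in\cC_{k,L}(\cH)$. Then, with probability at least $\kappa'$, the output of Algorithm~\ref{alg:trial} satisfies $|\langle R,\phi\rangle|\ge\kappa'$.
\end{lemma}
\begin{proof}
With constant probability, $x_0,K,\theta$ are as in Lemma~\ref{lem:product}. Assume this, and rename the factors $\psi_1,\dots,\psi_K$. We show that each pass of the loop, conditionally on the success of the earlier ones, has constant probability of achieving
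\begin{equation}\label{eq:invariant}
|\Lambda_\theta(R;\phi_1,\dots,\phi_r,\psi_{r+1},\dots,\psi_K)|\ge\kappa_r\prod_{l\le r}\|\phi_l\|\prod_{l>r}\|\psi_l\|
\quad\text{and}\quad\|\phi_r\|\ge\frac{\kappa_D^2}{24M_2}.
\end{equation}
For $r=0$, the first inequality is Lemma~\ref{lem:product}.

\emph{The ideal label.} In \eqref{eq:Lambda}, write $z=\theta z_r+\bth z'$, where $z'\sim\gamma$ is independent of $z_r$. Let $Z$ be the product of the current factors in the slots $l\ne r$, each divided by its norm. Then $\E Z^2=1$. Put
\[
b(z')=\E[Z\mid z'],\qquad A(u)=\E_{z'}[R(\theta u+\bth z')b(z')].
\]
If a function $\chi$ is placed in slot $r$, then $\Lambda_\theta$ equals $\langle A,\chi\rangle$ times the product of the other norms. In particular, $|\langle A,\psi_r\rangle|\ge\kappa_{r-1}\|\psi_r\|$. Also $\|A\|\le2$ and $A=\cK b-\cK_pb$, where $\cK_p$ is the operator \eqref{eq:K} with $p$ in place of $f$.

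\emph{Imitating $\cK b$.} If $K=1$, then $b=1$. Otherwise $z'=tv+\sqrt{1-t^2}z_0$, where $v=\sum_{l\ne r}z_l/\sqrt{K-1}$ and $t^2=(K-1)\theta^2/(1-\theta^2)\le\frac12$. So $b=U_tb_0$ with $b_0(v)=\E[Z\mid v]$. In both cases $b$ is within $\zeta$ of its part of degree at most $D_1$. The operator $\cK$ has norm at most one. By Theorem~\ref{thm:structure} and the construction of $\cW$, some $\beta\in\cW$ satisfies $\|\cK b-\cK\beta\|\le4\zeta$. The algorithm draws it with constant probability.

\emph{Imitating $\cK_pb$.} The predictor $p$ depends on $\alpha$, so Theorem~\ref{thm:structure} does not apply to it. But we can evaluate $p$, and so we can sample columns of its kernel, as in \cite{FKV04}. Since $|p|\le1$ and $\|b\|\le1$,
\[
\E_\xi\Big\|\cK_pb-\frac1J\sum_jb(\xi_j)\,p(\theta\,\cdot+\bth\xi_j)\Big\|^2\le\frac1J .
\]
With probability at least $\frac12$, the norm on the left is at most $\zeta$ and $\frac1J\sum_j|b(\xi_j)|\le4$. Given this, with probability at least $(\zeta/8J)^J$ every $c_j$ is within $\zeta/J$ of $b(\xi_j)/J$. Altogether, with constant probability,
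\[
\tilde A:=\cK\beta-\sum_jc_j\,p(\theta\,\cdot+\bth\xi_j)\qquad\text{satisfies}\qquad\|\tilde A-A\|\le6\zeta\le\kappa_{r-1}/8 .
\]

\emph{Calling the base learner.} The vectors $u,u'$ are independent standard Gaussians with $z=\theta u+\bth u'$. Hence $\E[\tilde y\mid u]=\tilde A(u)/M_2$, and also $|\tilde y|\le1$. The projection of $\tilde A/M_2$ onto the span of $\psi_r$ is $c\psi_r$, with $|c|\le3/(M_2\kappa)\le1$. As a function of $\rho x_0+su$, it belongs to $\cH$. So, with probability at least $\frac12$, the function $\chi=M_2\phi_r$ satisfies
\[
\|\chi-\tilde A\|^2\le\|\tilde A\|^2-\big(\tfrac78\kappa_{r-1}\big)^2+M_2^2\tau\le\|\tilde A\|^2-\tfrac14\kappa_{r-1}^2 .
\]
That is, $2\langle\chi,\tilde A\rangle\ge\|\chi\|^2+\kappa_{r-1}^2/4$. Since $\|\tilde A\|\le3$, we get $\|\chi\|\ge\kappa_{r-1}^2/24$. We also get $\langle\chi,\tilde A\rangle\ge\frac12\kappa_{r-1}\|\chi\|$, and so $\langle\chi,A\rangle\ge\kappa_r\|\chi\|$. This proves \eqref{eq:invariant}.

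\emph{The output.} Let $\bar\phi(z)=\E[\prod_r\phi_r(z_r)\mid z]$. After $K$ successful passes, $|\langle R,\bar\phi\rangle|\ge c_*:=\kappa_D(\kappa_D^2/24M_2)^D$. The vector $(z_r-\theta z)_r$ is independent of $z$, so $\E\|\phi-\bar\phi\|^2\le1/J'$. For $J'\ge32/c_*^2$, we obtain $|\langle R,\phi\rangle|\ge c_*/2$ with probability at least $\frac12$.
\end{proof}

\subsection{From weak learning to strong learning}\label{sec:boost}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Use Lemmas~\ref{lem:product} and~\ref{lem:weak} with $\eps_1=\eps/4$ in place of $\eps$, and let $\kappa''=\min\{\kappa',\eps_1/4\}$. With probability at least $1-2\delta/3$, the shift is good and Step~1 succeeds.

All listed functions are bounded by one. If the estimates are accurate, the function used in an update has correlation at least $\kappa''/2$ with $R$, with the estimated sign. The update then decreases $\|f-p\|^2$ by at least $(\kappa'')^2/4$, and clipping can only decrease it further. So there are at most $4/(\kappa'')^2$ updates, and we abort if there are more. With a constant number of attempts and validation examples per round, the following holds with probability $1-\delta/3$. All estimates are accurate, and whenever the hypotheses of Lemma~\ref{lem:weak} hold, some attempt succeeds.

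At termination, every listed function has $|\langle R,\phi\rangle|<\kappa''$. In particular $|\E R|\le\eps_1/4$, and no attempt has succeeded. Consequently,
\[
|\langle R,\phi\rangle|\le\eps_1\qquad\text{for all }\phi\in\cC_{k,L}(\cH)\cup\{p,\sign p\}.
\]
For $G\in\cC_{k,L}(\cH)$, this gives
\[
\E(G-y)^2-\E(p-y)^2=\|G-p\|^2+2\langle R,p-G\rangle\ge-4\eps_1 .
\]
It also gives
\[
\langle f,\sign p\rangle\ge\E|p|-\eps_1\ge\langle p,G\rangle-\eps_1\ge\langle f,G\rangle-2\eps_1,
\]
where we set $\sign0=1$. For binary labels, $\pr(\sign p\ne y)=\frac12(1-\langle f,\sign p\rangle)$ and $\E|G-y|=1-\langle f,G\rangle$. The classification bound follows.

The base learner is called a constant number of times. An evaluation of $p$ needs a constant number of evaluations of base hypotheses, so it costs $O(d+t_\cH(\tau))$. Together with Lemma~\ref{lem:findV}, this gives the stated bounds on samples and time.
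\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
It suffices to exhibit base learners. Clipping a hypothesis to $[-1,1]$ never increases its loss.

(1) For any distribution with $|y|\le1$, the predictor of Forster and Warmuth \cite{FW02} runs in polynomial time and has expected excess square loss $O(N/n)$ with respect to a linear space of dimension $N$. Make this at most $\tau/4$. The excess loss is at least $-1$, so by Markov's inequality it is at most $\tau/2$ with probability at least $\tau/6$. Repeating $O(1/\tau)$ times and validating gives $n_\cH(\tau)=O_\tau(N)$.

(2) Under $\cN(a,s^2\Id)$, truncating the Hermite expansion of a $1$-Lipschitz function at degree $m$ changes it by at most $m^{-1/2}$ in $L^2$, and increases its loss by at most $2m^{-1/2}$. For $h\in\cH$, the truncation lies in a known space of dimension at most $N(m+1)^q$. Take $m=\lceil16/\tau^2\rceil$ and apply (1).

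(3) Each $h\in\cH$ has at most $S'=2^qS+1$ nonzero coefficients in the orthonormal Hermite basis of $\cN(a,s^2\Id)$. Estimate all coefficients of the label of degree at most $q$ to within $\zeta=\tau/(5\sqrt{S'})$. With medians of means, this takes $O(\zeta^{-2}q\log(d+1))$ examples. Keeping the $S'$ largest estimates gives excess loss at most $4\zeta\sqrt{S'}+\zeta^2S'\le\tau$.

For the last assertion, normalize the non-constant defining polynomials to have unit variance. By \cite{CW01}, $\pr(|h_i|\le t)\le Cqt^{1/q}$. Replace $\sign h_i$ by $h_i/t$ clipped to $[-1,1]$, and replace the Boolean link by its multilinear extension. For a small constant $t$, the result lies in $\cC_{k,L}(\cH)$ with constant $L$, and it equals the original function with probability at least $1-\eps/2$. Apply (1) to the polynomials of degree at most $q$, with accuracy $\eps/2$.
\end{proof}

\section{Proofs for Section~\ref{sec:smallball}}\label{app:smallball}
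We identify elements of $H\otimes H'$ with operators from $H'$ to $H$. Our first lemma reveals most of the shift in order to fix a bounded number of relevant directions. The remaining randomness is then independent of those directions.

\begin{lemma}\label{lem:freeze}
For all $B,\eta,\eps,\delta$ there are constants $r$ and $\sigma\in(0,\eta]$ with the following property. Write $\alpha=\alpha_1+\sigma\xi$, where $\alpha_1\sim\cN(\alpha_0,(\eta^2-\sigma^2)\Id)$ and $\xi\sim\gamma$ are independent. Let $\Xi:\bR^d\to H\otimes H'$ be smooth, with $\dim H'<\infty$ and $\|\Xi\|,\|\nabla\Xi\|\le B$. Then there is an orthogonal projection $Q$ on $H'$, of rank at most $r$ and depending only on $\alpha_1$, such that
\[
\pr\big(\|\Xi(\alpha)(I-Q)\|_\op>\eps\big)\le\delta .
\]
\end{lemma}
\begin{proof}
Let $A=\E[\Xi(\alpha)\mid\alpha_1]$. The Gaussian Poincar\'e inequality gives $\E\|\Xi(\alpha)-A\|^2\le\sigma^2B^2$. Let $Q$ project onto the top $r$ right singular vectors of $A$, so that $\|A(I-Q)\|_\op\le B/\sqrt r$. Take $r\ge4B^2/\eps^2$ and $\sigma=\min\{\eta,\eps\sqrt\delta/(2B)\}$, and apply Markov's inequality.
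\end{proof}

In the next two lemmas, $\Psi:\bR^d\to H_1\otimes H_2$ is smooth, $H_2$ has finite dimension, and $\|\nabla^j\Psi\|\le B$ everywhere for $j=0,1,2$. Unless another argument is shown, $\Psi$ and its derivatives are evaluated at $\alpha$.

\subsection{From injective norms to Frobenius norms}
\begin{lemma}\label{lem:div}
For all $B,\eta,\eps,\delta$ there is a constant $M\ge1$ such that, with probability at least $1-\delta$, every unit $w\in H_1$ satisfies
\[
\|\nabla\Psi[w]\|\le\eps+M\Big(\|\Psi[w]\|+\sup_{\|u\|=1}\|\partial_u\Psi[w]\|\Big).
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:freeze} to $\nabla\Psi\in H_1\otimes(H_2\otimes\bR^d)$, with $\eps/2$ and $\delta/2$. Let $(t_l)$ be an orthonormal basis of the range of $Q$. With probability $1-\delta/2$, every unit $w$ satisfies
\begin{equation}\label{eq:frozen}
\|\nabla\Psi[w]\|\le\frac\eps2+\sum_l|\nabla\Psi[w,t_l]| .
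\end{equation}
Condition on $\alpha_1$, and fix $t=t_l$. This is a map $\bR^d\to H_2$ of unit Frobenius norm. For a threshold $\nu>0$, split its singular value decomposition as $t=t'+t''$, where $t'$ contains the singular values above $\nu$. Their sum is at most $1/\nu$, so
\[
|\nabla\Psi[w,t']|\le\nu^{-1}\sup_{\|u\|=1}\|\partial_u\Psi[w]\| .
\]
For the other part, consider $X(\xi)=\Psi(\alpha_1+\sigma\xi)\,t''$, an operator with columns $X_1,\dots,X_d\in H_1$. Since $\|t''\|_\op\le\nu$ and $\sigma\le1$, we have $\|X\|\le\nu B$ and $\|\nabla X\|\le\nu B$. The Gaussian divergence of $X$ is
\begin{equation}\label{eq:div}
Y:=\sum_{i=1}^d(\xi_iX_i-\partial_iX_i)=\Psi\,t''\xi-\sigma\nabla\Psi[\,\cdot\,,t''] .
\end{equation}
The usual integration by parts \cite[Proposition~1.3.1]{Nua06}, applied to each coordinate of $H_1$, gives
\[
\E\|Y\|^2=\E\|X\|^2+\E\sum_{i,j}\langle\partial_jX_i,\partial_iX_j\rangle\le2\nu^2B^2 .
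\]
Also $\E\|t''\xi\|^2\le1$. Put $C=\sqrt{4r/\delta}$. With probability $1-\delta/2$, we have $\|Y\|\le2C\nu B$ and $\|t''\xi\|\le C$ for every $l$. This event does not involve $w$. On it, pairing \eqref{eq:div} with $w$ yields
\[
|\nabla\Psi[w,t'']|\le\frac C\sigma\big(\|\Psi[w]\|+2\nu B\big).
\]
Choose $\nu=\eps\sigma/(4rCB)$ and substitute both bounds into \eqref{eq:frozen}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:frob}]
For $0\le i\le D$, let
\[
e_i(w)=\max_{i\le m\le D}\ \sup_{u_1,\dots,u_{m-i}}\|\nabla^m\Phi(\alpha)[w,u_1,\dots,u_{m-i}]\|,
\]
where the supremum is over unit vectors. We have to bound $\max_ie_i(w)$ in terms of $e_0(w)$. For $i<m\le D$, apply Lemma~\ref{lem:div} to $\Psi=\nabla^{m-1}\Phi$ with
\[
H_1=H\otimes(\bR^d)^{\otimes(m-1-i)},\qquad H_2=(\bR^d)^{\otimes i},
\]
accuracy $\eps_i$ and failure probability $\delta/D^2$. Use it on the vectors $w\otimes u_1\otimes\dots\otimes u_{m-1-i}$. With probability $1-\delta$, for all $i<D$ and all unit $w$,
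\[
e_{i+1}(w)\le\eps_i+2M_i\,e_i(w),
\]
where $M_i\geq1$ is the constant corresponding to $\eps_i$. Choose $\eps_{D-1},\dots,\eps_0$, in this order, so that $\eps_i\prod_{j>i}2M_j\le\eps/D$. Iterating proves the claim with $M=\prod_i2M_i$.
\end{proof}

\subsection{Closed subspaces}
The next lemma says that, at a random point, a matrix-valued function has a small derivative between approximate left and right null vectors. It is in the spirit of Wegner's estimate \cite{Weg81}: a singular value that moves quickly cannot stay near zero for long. The bound does not depend on the size of the matrix.

\begin{lemma}\label{lem:null}
Suppose that $\dim H_1<\infty$. For all $B,\eta,\eps,\delta$ there is a constant $\lambda>0$ such that, with probability at least $1-\delta$, all unit vectors $w\in H_1$, $w'\in H_2$ and $u\in\bR^d$ satisfy
\[
\|\Psi[w,\cdot\,]\|\le\lambda\ \text{ and }\ \|\Psi[\,\cdot,w']\|\le\lambda\quad\Longrightarrow\quad|\partial_u\Psi[w,w']|\le\eps .
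\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:freeze} to $\nabla\Psi\in(H_1\otimes H_2)\otimes\bR^d$, with $\eps/2$ and $\delta/2$. Let $(u_l)$ be an orthonormal basis of the range of $Q$. With probability $1-\delta/2$, all unit $w,w',u$ satisfy
\[
|\partial_u\Psi[w,w']|\le\frac\eps2+\sum_l|\partial_{u_l}\Psi[w,w']| .
\]
Fix $l$, and condition on $\alpha_1$ and on the component of $\xi$ orthogonal to $u_l$. Then $\alpha=a+su_l$ with $s\sim\cN(0,\sigma^2)$. Put $A(s)=\Psi(a+su_l)$ and $\eps'=\eps/(2r)$. Call $s$ \emph{bad} if there are unit vectors $w_s,w_s'$ with
\[
\|A(s)[w_s,\cdot\,]\|\le\lambda,\qquad\|A(s)[\,\cdot,w'_s]\|\le\lambda,\qquad|A'(s)[w_s,w'_s]|\ge\eps' .
\]
The bad set is closed. It suffices to show that its probability is at most $\delta/(2r)$. Choose an integer $j>(12B/\eps')^2$, and put
\[
n=3j+1,\qquad\ell=\min\Big\{\sigma,\frac{\eps'}{8nB}\Big\},\qquad\Delta=\frac{16n\lambda}{\eps'} .
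\]
We claim that no interval of length $\ell$ contains $n$ bad points at mutual distances at least $\Delta$. Suppose that one does. Let $E$ be the value of $A'$ at some point of the interval, and consider the $n\times n$ matrix $Z=(E[w_s,w'_t])_{s,t}$ indexed by these bad points.

The diagonal entries of $Z$ have absolute value at least $\eps'-B\ell\ge\eps'/2$. For $s\ne t$, we have
\[
|(A(t)-A(s))[w_s,w'_t]|\le2\lambda\qquad\text{and}\qquad\|A(t)-A(s)-(t-s)E\|\le B\ell|t-s| .
\]
So the off-diagonal entries have absolute value at most $2\lambda/\Delta+B\ell\le\eps'/(4n)$. Hence every singular value of $Z$ is at least $\eps'/4$.

On the other hand, $Z=W^\top EW'$ with $\|W\|=\|W'\|=\sqrt n$ and $\|E\|\le B$. The $(j+1)$-st singular value $\mathsf s_{j+1}$ of a matrix is at most its Frobenius norm divided by $\sqrt{j+1}$. By Weyl's inequality for products,
\[
\mathsf s_{3j+1}(Z)\le\mathsf s_{j+1}(W)\,\mathsf s_{j+1}(E)\,\mathsf s_{j+1}(W')\le\frac{nB}{(j+1)^{3/2}}\le\frac{3B}{\sqrt{j+1}}<\frac{\eps'}4 .
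\]
This contradiction proves the claim.

The bad set therefore meets each interval of length $\ell$ in measure at most $2n\Delta$. Since $\ell\le\sigma$, the maxima of the density of $\cN(0,\sigma^2)$ over the intervals $[i\ell,(i+1)\ell]$, $i\in\mathbb Z$, sum to at most $2/\ell$. Thus $\pr(s\text{ is bad})\le4n\Delta/\ell$. This is at most $\delta/(2r)$ when $\lambda$ is a small enough constant.
\end{proof}

We shall use the following observation twice. Let $S$ be a symmetric tensor of order $m$. Replacing its arguments by their projections onto $V$, one at a time, gives
\begin{equation}\label{eq:hybrid}
\|S\|_\inj\le\sup_{v_i\in V}|S[v_1,\dots,v_m]|+m\sup_{w\perp V}\|S[w]\|_\inj ,
\end{equation}
where the suprema are over vectors of norm at most one.

\begin{proof}[Proof of Proposition~\ref{prop:closed}]
We use induction on $D$. For $D=2$, take $\lambda=\eps$. Suppose that the statement holds for $D$, for all values of the other parameters. We choose three events, each of probability at least $1-\delta/3$.

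First, Proposition~\ref{prop:frob} for $\Phi=\nabla F$ gives $M$ such that all unit $w\in\bR^d$ satisfy
\begin{equation}\label{eq:useA}
\max_{1\le m\le D+1}\|T_m[w]\|\le\frac\eps2+M\max_{1\le m\le D+1}\|T_m[w]\|_\inj .
\end{equation}
Put $\eps'=\eps/(2M(D+1))$. Second, apply Lemma~\ref{lem:null} to $\Psi=\nabla^DF\in\bR^d\otimes(\bR^d)^{\otimes(D-1)}$ with accuracy $\eps'$, and let $\lambda'\le\eps'$ be the resulting threshold. Third, apply the induction hypothesis with accuracy $\lambda'$, and let $\lambda\le\lambda'$ be the resulting threshold.

On these events, let $V$ be $(\lambda,D+1)$-closed, and let $w\perp V$ be a unit vector. Then $\|T_m[w]\|\le\lambda'$ for $m\le D$. Take a unit $\tilde w\perp V$ and any unit vectors $u_1,\dots,u_{D-2}$, and put $w'=\tilde w\otimes u_1\otimes\dots\otimes u_{D-2}$. By the symmetry of $T_D$,
\[
\|T_D[w,\cdot\,]\|\le\lambda'\qquad\text{and}\qquad\|T_D[\,\cdot,w']\|\le\|T_D[\tilde w]\|\le\lambda' .
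\]
Lemma~\ref{lem:null} now gives $\|T_{D+1}[w,\tilde w]\|_\inj\le\eps'$. By \eqref{eq:hybrid} and closedness,
\[
\|T_{D+1}[w]\|_\inj\le\lambda+D\eps'\le\frac{\eps}{2M}.
\]
Substituting into \eqref{eq:useA} completes the induction.
\end{proof}

\subsection{Combining the estimates}
\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Let $P$ be the orthogonal projection in $L^2(\gamma)$ onto the polynomials of degree at most $D$. Let $P_V$ be the projection onto those that depend only on the component in $V$. We shall prove that, with probability $1-\delta$,
\begin{equation}\label{eq:dual}
\|P\cK^*\phi\|\le\eps+M\|P_V\cK^*\phi\|\qquad\text{for all $(\lambda,D')$-closed $V$ and all unit }\phi\in L^2(\gamma).
\end{equation}
This implies the theorem. Indeed, the set $\{\cK\beta:\beta=P_V\beta,\ \|\beta\|\le M\}$ is compact and convex. If $\cK b$ lies outside it, then its distance from the set equals $\langle\cK b,\phi\rangle-M\|P_V\cK^*\phi\|$ for some unit $\phi$. Since $b=Pb$ and $\|b\|\le1$, this distance is at most $\eps$.

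Define $\Phi:\bR^d\to L^2(\gamma)$ by $\Phi(a)(z)=\E_{z'}f(a+\theta z+\bth z')$. Then
\[
\nabla^m\Phi(a)(z)=\bth^{-m}\,\E_{z'}[f(a+\theta z+\bth z')\He_m(z')] .
\]
This has norm at most $\sqrt{2^mm!}$ for all $a$ and $z$, so Proposition~\ref{prop:frob} applies to $\Phi$. For a unit $\phi$, put $S_m=\nabla^m\Phi(\alpha)[\phi]$. The $m$-th Hermite tensor of $\cK^*\phi$ is $\bth^mS_m$. Therefore
\begin{equation}\label{eq:two}
\|P\cK^*\phi\|\le2\max_{m\le D}\|S_m\|\qquad\text{and}\qquad|S_m[v_1,\dots,v_m]|\le\sqrt{2^DD!}\,\|P_V\cK^*\phi\|
\end{equation}
for $m\le D$ and unit $v_i\in V$. By Proposition~\ref{prop:frob}, there is a constant $M_0$ such that, with probability $1-\delta/2$, every unit $\phi$ satisfies
\begin{equation}\label{eq:three}
\max_{m\le D}\|S_m\|\le\frac\eps4+M_0\max_{m\le D}\|S_m\|_\inj .
\end{equation}

It remains to control the directions orthogonal to $V$. Put $\eps'=\eps/(4M_0D)$. Let $1\le m\le D$, and take unit vectors $w\perp V$ and $u_2,\dots,u_m$. The function $z\mapsto\partial_w\partial_{u_2}\cdots\partial_{u_m}\Phi(\alpha)(z)$ has $j$-th Hermite tensor $\theta^jT_{m+j}[w,u_2,\dots,u_m]$. Since $\theta^2\le\frac12$,
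\[
|S_m[w,u_2,\dots,u_m]|^2\le\sum_{j\ge0}\frac{2^{-j}}{j!}\|T_{m+j}[w]\|^2 .
\]
Recall that $\|T_{m+j}\|^2\le(D+j)!$. Choose a constant $j_0\geq1$ so that the terms with $j>j_0$ sum to at most $(\eps')^2/2$. Let $D'=D+j_0$, and take $\lambda$ from Proposition~\ref{prop:closed} with order $D'$, accuracy $\eps'/2$ and failure probability $\delta/2$. On that event, the remaining terms sum to at most $\sqrt e\,(\eps')^2/4\le(\eps')^2/2$. Hence $\|S_m[w]\|_\inj\le\eps'$. By \eqref{eq:hybrid} and \eqref{eq:two},
\[
\max_{m\le D}\|S_m\|_\inj\le D\eps'+\sqrt{2^DD!}\,\|P_V\cK^*\phi\| .
\]
Together with \eqref{eq:two} and \eqref{eq:three}, this proves \eqref{eq:dual} with $M=2M_0\sqrt{2^DD!}$.
\end{proof}

\section{Proofs for Boolean inputs}\label{app:boolean}
We prove Theorem~\ref{thm:boolean} by converting the Boolean problem into a Gaussian one. The conversion must make the shift exactly Gaussian and independent of the new labelling rule. We achieve this by discarding a small random set of coordinates.

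\paragraph{Encoding a bit.} Let $\nu\le\min\{\omega,\eta\}/4$ be a constant, to be chosen below. For a period $\ell>0$ and $\vartheta\in[0,1]$, let $\chi_\vartheta(w)=1$ if the fractional part of $w/\ell$ is less than $\vartheta$, and let $\chi_\vartheta(w)=-1$ otherwise. Put $\mathsf q(\vartheta,a)=\pr(\chi_\vartheta(w)=1)$ for $w\sim\cN(a,1)$. By Poisson summation,
\[
\partial_\vartheta\mathsf q(\vartheta,a)=1+2\sum_{j\ge1}e^{-2\pi^2j^2/\ell^2}\cos\big(2\pi j(\vartheta-a/\ell)\big).
\]
Fix a constant $\ell$ for which this always lies in $[1-\nu,1+\nu]$. Then $\mathsf q(\cdot,a)$ is an increasing bijection of $[0,1]$, and $|\mathsf q(\vartheta,a)-\vartheta|\le\nu$.

\paragraph{Generating the shift.} The number $(1+\mu_i)/2$ is uniform on a known interval $I_i$ of length $\eta$. Let $I_i'$ be this interval shortened by $\nu$ at each end. Independently for each $i$, the learner draws $\alpha_i\sim\cN(0,1)$ and solves
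\begin{equation}\label{eq:solve}
\mathsf q(\vartheta_i,\alpha_i)=(1+\mu_i)/2 .
\end{equation}
The pair $(\vartheta_i,\alpha_i)$ has density $\eta^{-1}\mathbf 1\{\mathsf q(\vartheta,a)\in I_i\}\,\partial_\vartheta\mathsf q(\vartheta,a)\,\gamma_1(a)$, where $\gamma_1$ is the standard normal density. If $\vartheta_i\in I_i'$, the learner \emph{keeps} $i$ with probability $(1-\nu)/\partial_\vartheta\mathsf q(\vartheta_i,\alpha_i)$. Let $B$ be the set of coordinates that are not kept. On the event $i\notin B$, the density of the pair is
\[
(1-\nu)\,\eta^{-1}\mathbf 1\{\vartheta\in I_i'\}\,\gamma_1(a).
\]
So $\pr(i\in B)\le3\nu/\eta$, and given $i\notin B$ and $\vartheta_i$, the variable $\alpha_i$ is standard normal. For $i\in B$, the learner redraws $\alpha_i\sim\cN(0,1)$ independently and solves \eqref{eq:solve} again. Let $\mathcal F$ be generated by $B$, $(\vartheta_i)_{i\notin B}$ and $(\mu_i)_{i\in B}$. Conditionally on $\mathcal F$, we have $\alpha\sim\cN(0,\Id)$.

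\paragraph{Converting the examples.} Given $(x,y)$, draw the coordinates of $w$ independently. For $i\notin B$, draw $w_i$ from $\cN(\alpha_i,1)$ conditioned on $\chi_{\vartheta_i}(w_i)=x_i$; rejection sampling does this in constant expected time. For $i\in B$, draw $w_i\sim\cN(\alpha_i,1)$. By \eqref{eq:solve}, $w\sim\cN(\alpha,\Id)$.

Given $w$, the bits outside $B$ equal $\chi_{\vartheta_i}(w_i)$, and the bits in $B$ are independent with means $\mu_i$. The conditional law of $y$ given $w$ is therefore determined by $\mathcal F$. Conditionally on $\mathcal F$, the pairs $(w,y)$ follow the model of Section~\ref{sec:gauss}, with a shift of variance one.

\paragraph{Converting the features.} Let $\chi(w)=(\chi_{\vartheta_i}(w_i))_{i\le d}$ and $\cH'=\{h\circ\chi:h\in\cH\}$. This class depends on $\alpha$, which Theorem~\ref{thm:main} allows. We have $\vartheta_i\in[\omega/4,1-\omega/4]$. So if $w\sim\cN(a,s^2\Id)$ with $s\in[\tau,1]$, then $\chi(w)$ has a product law whose means are bounded away from $\pm1$ in terms of $\tau,\ell,\omega$. Hence the base learner for $\cH$, run with a smaller constant parameter, gives a base learner for $\cH'$.

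Next, let $h$ be $L$-stable under $\cD_\mu$. The moments of $h\circ\chi$ under $\cN(\alpha,\Id)$ are those of $h$. Let $(w,w')$ be a $\rho$-correlated pair. The bits $\chi_{\vartheta_i}(w_i)$ and $\chi_{\vartheta_i}(w_i')$ can differ only if the midpoint $(w_i+w_i')/2$ is within $|w_i-w_i'|/2$ of a jump of $\chi_{\vartheta_i}$. There are two jumps per period. The midpoint is independent of $w_i-w_i'$ and has bounded density modulo $\ell$. So the bits differ with probability $O(\sqrt{1-\rho})$.

The correlation $\rho_i$ of these bits is nonnegative, because $U_\rho$ is positive semidefinite. Since $1-\mu_i^2\ge\omega$, we obtain $\rho_i\ge\rho_*:=\max\{0,1-C\sqrt{1-\rho}\}$ for a constant $C$. In terms of the Fourier--Walsh coefficients under $\cD_\mu$,
\[
\E\big(h(\chi(w))-h(\chi(w'))\big)^2=2\sum_S\Big(1-\prod_{i\in S}\rho_i\Big)\hat h_\mu(S)^2\le2\sum_S(1-\rho_*^{|S|})\hat h_\mu(S)^2\le L(1-\rho_*)^{1/L}.
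\]
Thus $h\circ\chi$ is $L'$-stable for a constant $L'\geq L$. In particular, $G\circ\chi\in\cC_{k,L'}(\cH')$ for every $G\in\cC_{k,L}(\cH)$.

\paragraph{The discarded coordinates.} The point $\tilde x=\chi(w)$ is obtained from $x$ by resampling the coordinates in $B$. Hence $\E G(\tilde x)^2=\E G(x)^2$. For any $D$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:discard}
\big|\E[yG(x)]-\E[yG(\tilde x)]\big|=\Big|\sum_{S\cap B\ne\emptyset}\hat f_\mu(S)\hat G_\mu(S)\Big|\le\sqrt\Gamma+\Big(\sum_{|S|>D}\hat G_\mu(S)^2\Big)^{1/2},
\end{equation}
where $\Gamma=\sum_{|S|\le D,\,S\cap B\ne\emptyset}\hat f_\mu(S)^2$. By stability with $\rho=1-1/D$, the last sum in \eqref{eq:discard} is at most $kL^3D^{-1/L}$. Choose $D$, depending only on $k,L,\eps$, to make this at most $(\eps/8)^2$.

For $i\in S$, the quantity $\hat f_\mu(S)^2/(1-\mu_i^2)$ does not depend on $\mu_i$. The event $i\in B$ is independent of the other biases. Therefore
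\[
\E\Gamma\le\sum_{|S|\le D}\sum_{i\in S}\pr(i\in B)\,\E\frac{\hat f_\mu(S)^2}{1-\mu_i^2}\le\frac{3\nu D}{\eta\omega}.
\]
Now choose $\nu$ so that $\Gamma\le(\eps/8)^2$ with probability at least $1-\delta/2$. On this event, \eqref{eq:discard} is at most $\eps/4$ for all $G\in\cC_{k,L}(\cH)$ simultaneously. Passing from $G(x)$ to $G(\chi(w))$ then changes the square loss by at most $\eps/2$. For binary labels, it changes $\frac12\E|G-y|$ by at most $\eps/8$.

\paragraph{Conclusion of the proof.} Condition on $\mathcal F$, and apply Theorem~\ref{thm:main} to the examples $(w,y)$ and the class $\cH'$, with parameters $k$, $L'$, $\eps/2$ and $\delta/2$. Let $p$ be its output. On a new input $x$, draw $w$ as above and predict $p(w)$, or its sign. The loss of this predictor equals the loss of $p$ in the Gaussian problem. With probability at least $1-\delta$, it is at most $\eps$ above the loss of every $G\in\cC_{k,L}(\cH)$. \qed

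\end{document}
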